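# A Short Proof of the Convergence of Regret Minimization in Socially Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even-Dar, Mansour and Nadav proved two bounds for regret minimization in socially concave games: the average action vector is an approximate Nash equilibrium, and each player's average utility is close to her utility at that vector. We prove both bounds at once, with the original constants, from two inequalities. For each player we exhibit one short interval that contains both utilities, and whose right endpoint no deviation can exceed. We also show that the two inequalities lose no information.

## 1 Introduction

An equilibrium is a more convincing prediction when players who only look after their own payoffs are led to it. Low external regret is a weak requirement of this kind, and in general it does not lead to a Nash equilibrium. Even-Dar, Mansour and Nadav [3] showed that it does, on average, in *socially concave* games. Their theorem covers linear Cournot competition and linear resource allocation, and it has since been applied to information retrieval games [8].

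Arguments of this type originate in two-player zero-sum games (see Freund and Schapire [4], and MacQueen [7] for an elementary proof of both bounds in that case). Cai and Daskalakis [2] proved convergence in zero-sum polymatrix games. Cai et al. [1] found the equilibria of those games by a linear program that puts a ceiling on each player's deviation payoffs and minimizes the sum of the ceilings. We borrow the use of ceilings from them. The total gain from unilateral deviations goes back to Nikaidô and Isoda [9], and Ghosh [5] uses its weighted form for best response dynamics in socially concave games. Its convexity yields the equilibrium bound of [3], but the utility bound then needs a further argument.

Apart from [3], the closest work we know is that of Hart and Mas-Colell [6].¹ They treat the case of zero regret, in which the Jensen inequalities for the individual players and for the welfare point in opposite directions, and so must all be equalities. With positive regret there is an error to keep track of, and this accounts for most of the six-step proof in [3].

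In this work we show that the error needs tracking only once, provided it is measured from the right point: a player's *average utility plus her average regret bound*. The ingredients, namely the regret guarantee and Jensen's inequality, are those of [3]. Our contribution is that a single estimate delivers both parts of the theorem.

The proof in Section 3 is complete and relies on no earlier result. Section 4 gives a converse, whose proof is in the appendix.

¹ Our description of the argument in [6] is from memory, and we have not checked it against their text.

## 2 Model

A game has players $N=\{1,\dots,n\}$. Player $i$ has a nonempty convex action set $S_i$ and a utility $u_i:S\to\mathbb R$, where $S=\prod_i S_i$. We write $x_{-i}$ for the actions in $x$ of the players other than $i$. A vector $x\in S$ is an *$\epsilon$-Nash equilibrium* if $u_i(y,x_{-i})\le u_i(x)+\epsilon$ for all $i\in N$ and $y\in S_i$.

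**Definition 2.1** ([3]). *A game is* socially concave, *with weights $\lambda_i>0$ summing to $1$, if:*

- **A1** *The welfare $g=\sum_i\lambda_iu_i$ is concave on $S$.*
- **A2** *For all $i\in N$ and $y\in S_i$, the function $x_{-i}\mapsto u_i(y,x_{-i})$ is convex.*

We do not need the compactness, differentiability or boundedness assumed in [3].

**Regret.** A procedure of player $i$ has *external regret bound* $\mathcal R_i(t)$ if, however the others act, the play $x^1,\dots,x^t$ satisfies

$$\sum_{\tau=1}^t u_i(y,x^\tau_{-i})\le\sum_{\tau=1}^t u_i(x^\tau)+\mathcal R_i(t)\qquad\text{for all }y\in S_i. \tag{2.1}$$

Necessarily $\mathcal R_i(t)\ge0$: against opponents who always play the same $z$, no procedure earns more than $t\sup_y u_i(y,z)$.

## 3 Main Result

Fix a time $t$ and write

$$\hat x=\frac1t\sum_{\tau=1}^t x^\tau,\qquad \hat u_i=\frac1t\sum_{\tau=1}^t u_i(x^\tau),\qquad r_i=\frac{\mathcal R_i(t)}t,\qquad \rho=\sum_{j\in N}\lambda_jr_j .$$

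The following is Theorem 3.1 of [3].

**Theorem 3.1 (Main Theorem).** *Suppose that each player $i$ of a socially concave game uses a procedure with external regret bound $\mathcal R_i(t)$. Then:*

*(i) $\hat x$ is a $(\rho/\lambda_{\min})$-Nash equilibrium, where $\lambda_{\min}=\min_j\lambda_j$.*

*(ii) $|\hat u_i-u_i(\hat x)|\le\rho/\lambda_i$ for every player $i$.*

*Proof.* Let $c_i=\hat u_i+r_i$. By A2 and (2.1), for every player $i$ and every $y\in S_i$,

$$u_i(y,\hat x_{-i})\le\frac1t\sum_{\tau=1}^t u_i(y,x^\tau_{-i})\le c_i. \tag{3.1}$$

In particular, all the numbers $c_j-u_j(\hat x)$ are nonnegative. Hence, using A1 in the last step,

$$\lambda_i\bigl(c_i-u_i(\hat x)\bigr)\le\sum_{j\in N}\lambda_j\bigl(c_j-u_j(\hat x)\bigr)=\rho+\frac1t\sum_{\tau=1}^t g(x^\tau)-g(\hat x)\le\rho. \tag{3.2}$$

So $u_i(\hat x)$ lies in the interval $[c_i-\rho/\lambda_i,\;c_i]$. By (3.1) no deviation pays more than $c_i$, which gives (i). Since $0\le r_i\le\rho/\lambda_i$, the same interval contains $\hat u_i=c_i-r_i$, which gives (ii). $\square$

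Convergence follows when $S$ is compact, the utilities are continuous, and every $\mathcal R_i(t)=o(t)$. By (i), each limit point of the average action vectors is a Nash equilibrium. By (ii), the average utilities tend to the utilities of that equilibrium along the corresponding subsequence.

**Remark (comparison with [3]).** Inequality (3.1) corresponds to Steps I and II of the original proof, and our use of A1 to Step IV. The remaining steps are where the proofs differ.

- The original proof selects best responses and compares them with the average actions (Step III). Here none is selected, and none need exist.
- For (i), it builds a five-term chain of weighted sums, bounds an inner difference by the outer one, and then extracts one player from the sum (Step V). Here one nonnegative term is bounded by its sum.
- For (ii), it runs a second chain, extracts one player a second time, and combines two one-sided bounds (Step VI). Here (ii) needs no further estimate about the game.

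Measuring from $c_i$ is also what preserves the constants. Proving (ii) first and substituting it into (3.1) would bound the gain from a deviation only by $\rho/\lambda_i+r_i$.

## 4 Tightness

The proof uses (2.1) only for the play that actually occurred, together with $r_i\ge0$. We show that it extracts everything these hypotheses imply about the quantities in the theorem. Let

$$\gamma_i=\sup_{y\in S_i}u_i(y,\hat x_{-i})-u_i(\hat x),\qquad s_i=c_i-u_i(\hat x).$$

Part (i) bounds $\gamma_i$, and part (ii) bounds $\hat u_i-u_i(\hat x)=s_i-r_i$. Inequalities (3.1) and (3.2) give

$$0\le\gamma_i\le s_i\quad\text{for all } i,\qquad \sum_{i\in N}\lambda_is_i\le\sum_{i\in N}\lambda_ir_i. \tag{4.1}$$

**Theorem 4.1.** *Let $n\ge2$, let $\lambda_i>0$ sum to $1$, and let the numbers $r_i,\gamma_i,s_i\ge0$ satisfy (4.1). There is a socially concave game with weights $\lambda_i$, and a play of two rounds, in which each player $i$ has realized average regret exactly $r_i$ and the prescribed values of $\gamma_i$ and $s_i$.*

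For example, fix a player $i$, take $\gamma_i=s_i=\rho/\lambda_i$, and take $\gamma_j=s_j=0$ for $j\ne i$. This attains (i) if $\lambda_i=\lambda_{\min}$, and it attains (ii) if $r_i=0$. Thus neither constant can be lowered in a bound based on realized regrets.

## A Proof from Section 4

*Proof of Theorem 4.1.* Read indices modulo $n$, and set

$$k_i=\lambda_i(s_i-\gamma_i),\qquad \delta=\frac1n\sum_j\lambda_j(r_j-s_j),\qquad e_i=\lambda_i(s_i-r_i)-k_i+k_{i-1}+\delta .$$

Then $k_i\ge0$ and $\delta\ge0$ by (4.1), and $\sum_ie_i=0$. Player $i$ chooses $(a_i,b_i)\in[-1,1]\times[0,1]$, and her utility is given by

$$\lambda_iu_i=\lambda_i\gamma_ib_i+k_ia_{i+1}^2-(k_{i-1}+\delta)a_i^2+\frac{a_i}{n}\sum_{j\ne i}(e_i-e_j)a_j .$$

This is convex in the other players' actions, so A2 holds. On summing over $i$, the terms involving the $k_i$ cancel, and so do the bilinear terms. What remains is $g=\sum_i\lambda_i\gamma_ib_i-\delta\sum_ia_i^2$, so A1 holds.

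Let everyone play $(1,0)$ in the first round and $(-1,0)$ in the second. Then $\hat x=0$ and $u_i(\hat x)=0$. Against $\hat x_{-i}$, the action $(0,1)$ is optimal and pays $\gamma_i$. In both rounds $\lambda_iu_i=k_i-k_{i-1}-\delta+e_i$, so $\hat u_i=s_i-r_i$.

For a fixed action $(a,b)$, the average of $\lambda_iu_i$ over the two rounds is

$$\lambda_i\gamma_ib+k_i-(k_{i-1}+\delta)a^2,$$

whose maximum is $\lambda_i\gamma_i+k_i=\lambda_is_i$. The average regret is therefore $s_i-\hat u_i=r_i$, and $c_i-u_i(\hat x)=s_i$, as required. $\square$
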